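# The Multi-Bootstrap without Non-Degeneracy: Sharp Error Constants for Any Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Bootstrap quantifies uncertainty in model evaluation by resampling seeds and test examples separately. Its consistency theorem is informative only when main effects dominate interactions. We remove this restriction. For $K\ge2$ crossed factors, arbitrary interactions and arbitrary relative sample sizes, we bound the error probabilities of the unmodified procedure uniformly over losses. As the nominal level $\alpha$ tends to zero, the worst-case large-sample size of its one-sided test is $(2^{K-1}+o(1))\alpha$, and the worst-case non-coverage of its percentile interval is $(2^{K-2}+o(1))\alpha$. With two factors the interval is therefore calibrated in the tail even where the bootstrap is inconsistent, and the nominal 95% interval has asymptotic coverage of at least 92%. The proof reduces interactions of any rank to $K$ real variables, and then uses Gaussian isoperimetry to recover the exact constant.

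## 1 Introduction

An evaluation score depends on several independent random choices, such as the pre-training seed, the prompt and the test example. For two such factors, Theorem 1 of Sellam et al. (2022) shows that the estimation error and its Multi-Bootstrap counterpart have the same normal limit on the scale $\sqrt n$. The loss is fixed, and the two sample sizes are proportional.

That theorem tacitly requires a nonzero main effect. If the loss is the product of a random sign for the seed and a random sign for the example, its limiting variance is zero. More generally, it gives no guarantee when main effects are so weak that interactions contribute comparably to the error. In this regime no method estimates the sampling distribution uniformly consistently (Menzel, 2021). One can still ask how often the reported tests and intervals are wrong.

Our contributions are:

- We bound these error probabilities in finite samples, for any number of factors. The remainder vanishes under uniform square integrability, with no condition on the size or spectrum of the interactions (§3).
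- We find the exact worst-case inflation of small levels: $2^{K-1}$ for the test and $2^{K-2}$ for the interval (§3).
- For two factors, we show that the percentile interval can undercover at every level, but by less than three points at 95%. The basic bootstrap interval, which consistency justifies equally well, can miss with probability $\alpha^{1/3+o(1)}$ (§§3–4).

**Additional Related Work.** The resampling scheme is the pigeonhole bootstrap of McCullagh (2000) and Owen (2007). Owen (2007) and Owen and Eckles (2012) show that variances from such schemes are typically conservative in expectation. Davezies et al. (2021) prove consistency for $K$ factors and for empirical processes, at a fixed law and on the scale of the main effects.

Work on degenerate two-way arrays obtains uniform guarantees by changing the procedure. Menzel (2021) and Hounyo and Lin (2026) construct conservative bootstraps, assuming a common envelope for the spectrum of the interaction. Davezies et al. (2025) modify the standard error. Hounyo et al. (2026) obtain exact coverage with a randomized estimator, at a necessary cost in length. Le Minh (2026) characterizes, under compactness, when Gaussian inference is uniformly valid. We know of no earlier uniform coverage bound for the Multi-Bootstrap itself across degenerate regimes.

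Several ideas below have precedents. Efron and Tibshirani (1998) relate the bias of bootstrap probabilities to boundary curvature, and curvature determinants appear in the Gaussian tail formula of Breitung (1984). MacKinnon et al. (2004) study percentile intervals for a product of two estimates by simulation. Meng (1994) compares $p$-values in convex order. Our Gaussian approximation adapts the invariance principle of Mossel et al. (2010) and the Poissonization used by Sellam et al.

## 2 Setting

### 2.1 Crossed Evaluations

Fix $K\ge2$. For each $k\le K$, let $V_{k1},\dots,V_{kn_k}$ be i.i.d., with different factors independent, and put $N=\min_k n_k$. Let $\ell(V_1,\dots,V_K)$ be a non-constant, square-integrable loss with mean $\theta$. The loss and the laws may depend on the sample sizes.

The estimate $\hat\theta$ averages $\ell$ over all $n_1\cdots n_K$ combinations. The Multi-Bootstrap resamples each factor independently with replacement and recomputes the average, giving $\hat\theta^*$. With $P^*$ denoting probability given the data, define
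$$p=P^*(\hat\theta^*\le\theta),\qquad I_\alpha=\{t:\ P^*(\hat\theta^*\le t)>\alpha/2,\ P^*(\hat\theta^*\ge t)>\alpha/2\}.$$
These are the one-sided $p$-value at the true parameter and the percentile interval.

Write the Hoeffding decomposition as $\ell-\theta=\sum_J\ell_J$. Here $J$ ranges over nonempty subsets of $\{1,\dots,K\}$, and $\ell_J$ depends on $(V_k)_{k\in J}$ and is centered in each argument. Put
$$n_J=\prod_{k\in J}n_k,\qquad \sigma^2=\operatorname{Var}\hat\theta=\sum_J\frac{E\ell_J^2}{n_J},\qquad f_J=\frac{\ell_J}{\sigma\sqrt{n_J}}.$$
Then $\sum_JEf_J^2=1$, and $\rho=\sum_{|J|\ge2}Ef_J^2$ is the share of variance due to interactions. Our remainders depend on
$$\Delta=\inf_{c\ge1}\Big\{\Big(\sum_JE\big[f_J^2\,1\{|f_J|>c\}\big]\Big)^{1/2}+\frac{c^3}{\sqrt N}\Big\}.$$
If the $f_J^2$ are uniformly integrable, then $\Delta\to0$ as $N\to\infty$. This covers every fixed loss and law, since $|f_J|\le|\ell_J|/\|\ell_J\|_2$ whenever $\ell_J\neq0$. If $\sum_JEf_J^4\le M$ with $M\ge1$, the choice $c=(MN)^{1/8}$ gives $\Delta\le2M^{3/8}N^{-1/8}$.

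### 2.2 The Gaussian Model

A *form* is a nonzero function $Q$ on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$ that is affine in each block and has $Q(0)=0$. It is *scalar* if every $d_k=1$. For independent standard Gaussian vectors $X,X'$, let
$$p_Q(x)=P(Q(x+X')\le0),\qquad s_Q(a)=P(p_Q(X)\le a).$$
Taking suprema over all forms in all dimensions, define
$$S_1(\alpha)=\sup_Qs_Q(\alpha),\qquad S_2(\alpha)=\sup_Q\{s_Q(\alpha/2)+s_{-Q}(\alpha/2)\}.$$
We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

## 3 Hypothesis Testing without Non-Degeneracy

**Theorem 1.** *There is a constant $C$, depending only on $K$, such that the following hold with $\varepsilon=C\Delta^{1/(6K+4)}$.*

*(a) For every loss, all sample sizes and every $\alpha\in(0,1)$,*
$$P(p\le\alpha)\le S_1(\alpha+\varepsilon)+\varepsilon,\qquad P(\theta\notin I_\alpha)\le S_2(\alpha+\varepsilon)+\varepsilon.$$
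*Conversely, for each form $Q$ there are losses with $\Delta\to0$ for which these probabilities converge to $s_Q(\alpha)$ and $s_Q(\alpha/2)+s_{-Q}(\alpha/2)$ as $N\to\infty$.*

*(b) The worst-case errors satisfy*
$$\lim_{\alpha\to0}\frac{S_1(\alpha)}\alpha=2^{K-1},\qquad\lim_{\alpha\to0}\frac{S_2(\alpha)}\alpha=2^{K-2}.$$

*(c) If $K=2$, then $S_2(\alpha)>\alpha$ for every $\alpha\in(0,1)$, and $S_2(\alpha)<0.08$ in a neighborhood of $\alpha=0.05$.*

*(d) For every loss and all sample sizes,*
$$\sup_t|P(\hat\theta-\theta\le\sigma t)-\Phi(t)|+E\sup_t|P^*(\hat\theta^*-\hat\theta\le\sigma t)-\Phi(t)|\le C(\Delta^2+\rho)^{1/3}.$$

The proof is in Appendix A. Parts (a)–(c) are the new results and place no restriction on $\rho$. Part (d) is routine. It recovers the earlier theorem, with bootstrap convergence in probability, because a fixed loss with a nonzero main effect and proportional sample sizes has $\Delta\to0$ and $\rho\to0$.

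The limits in the level and the sample size can also be taken together.

**Corollary 1.** *Fix $M\ge1$. Let $N\to\infty$ and $\alpha\to0$ with $\alpha N^{1/(48K+32)}\to\infty$. With suprema over all losses and laws satisfying $\sum_JEf_J^4\le M$,*
$$\sup\frac{P(p\le\alpha)}\alpha\to2^{K-1},\qquad\sup\frac{P(\theta\notin I_\alpha)}\alpha\to2^{K-2}.$$

## 4 Application: Paired Comparisons

In a paired design, $\ell$ is the difference between the scores of two procedures. Under the null hypothesis $\theta\le0$, the $p$-value recommended by Sellam et al. is at least $P^*(\hat\theta^*<\theta)$, with equality at $\theta=0$. Lemma 1 below covers this strict version of $p$ too. The worst-case correction factor for small $p$-values is therefore 2 when seeds and examples are resampled. If prompts are resampled as a third crossed factor, it is 4, and the interval's error rate can double.

The choice of interval also matters. The *basic* interval $2\hat\theta-I_\alpha$ uses $\hat\theta^*-\hat\theta$ directly as a substitute for $\hat\theta-\theta$. No constant correction factor makes it valid.

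**Proposition 1.** *Let $K=2$. For each small $\alpha$ there are losses with $\Delta\to0$ for which*
$$\liminf_{N\to\infty}P(\theta\notin2\hat\theta-I_\alpha)\ge\alpha^{1/3+o(1)},$$
*where $o(1)$ refers to $\alpha\to0$.*

## 5 Conclusion

The percentile Multi-Bootstrap retains error control under arbitrary interactions, and its worst-case inflation of small levels doubles with each added factor. We have not determined $S_1$ or $S_2$ exactly at fixed levels. The exponent in $\varepsilon$ is not optimized, and our bounds give no numerical guarantee for as few as 25 seeds.

## Appendix A: Proof of Theorem 1

Write $T=(\hat\theta-\theta)/\sigma$ and $T^*=(\hat\theta^*-\theta)/\sigma$, and let $\xi$ be an independent standard normal variable. Constants may change from line to line.

A form has Gaussian mean zero and a null zero set, so $0<p_Q<1$ and $p_{-Q}=1-p_Q$. The function $p_Q$ is real analytic, and it is non-constant because Gaussian convolution is injective. Hence $s_Q$ is continuous.

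We use three standard facts.

1. **Isoperimetry** (Borell, 1975). The closed $t$-neighborhood of a set of Gaussian measure $\Phi(b)$ has measure at least $\Phi(b+t)$. By the Neyman–Pearson lemma, $\Phi^{-1}\circ p_Q$ is 1-Lipschitz. Together these give
$$s_Q(a')\ge\Phi\big(\Phi^{-1}(s_Q(a))+\Phi^{-1}(a')-\Phi^{-1}(a)\big),\qquad a'\ge a.\tag{1}$$
2. **Gaussian polynomials.** A nonzero Gaussian polynomial $W$ of degree at most $K$ satisfies $\|W\|_3\le C_K\|W\|_2$ (hypercontractivity) and $P(|W|\le\delta\|W\|_2)\le C_K\delta^{1/K}$ (Carbery and Wright, 2001).
3. **Hopf's lemma.** If a nonzero harmonic polynomial is nonnegative on a ball and vanishes at a boundary point, its gradient there is a positive multiple of the inward normal.

The proof has four steps. We pass to the Gaussian model, reduce to scalar forms, compute the tail constants, and finally treat fixed levels for $K=2$. The lemmas and part (d) are proved afterwards.

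**Step 1.** The first lemma approximates the law of the $p$-value.

**Lemma 1.** *There is a form $Q$ with the following property. For $\gamma\in\{0,2\}$, put*
$$p^\gamma=P^*(T^*-\gamma T\le0),\qquad \pi^\gamma=P(Q(X+X')-\gamma Q(X)\le0\mid X).$$
*Then, for all $a$ and with $\varepsilon=C\Delta^{1/(6K+4)}$,*
$$P(\pi^\gamma\le a-\varepsilon)-\varepsilon\le P(p^\gamma\le a)\le P(\pi^\gamma\le a+\varepsilon)+\varepsilon.$$
*The same holds for $(-\ell,-Q)$, and with a strict inequality in the definition of $p^\gamma$.*

*If each factor takes finitely many values and all $|f_J|\le c$ with $c\ge1$, one may replace $\Delta$ by $c^3/\sqrt N$ and give $Q$ the coefficients of $\sum_Jf_J$ in orthonormal bases of centered functions.*

Taking $\gamma=0$ for both signs proves the inequalities in (a).

For the converse, normalize $EQ(X)^2=1$ and split $Q=\sum_JQ_J$ into its multilinear parts. Take $V_k$ uniform on $\{\pm1\}^{d_k}$ and
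$$\ell=\sum_J\sqrt{n_J}\,Q_J.\tag{2}$$
Then $f_J=Q_J$ is bounded. The last part of Lemma 1 and the continuity of $s_Q$ give the claimed limits, since the two events that make up $\{\theta\notin I_\alpha\}$ are disjoint.

**Step 2.** The next lemma removes the dimensions $d_k$.

**Lemma 2.** *For every form $Q$ there are a random scalar form $q$ and a vector $Z\sim\mathcal N(0,I_K)$ independent of $q$ such that*
$$p_Q(X)=E[p_q(Z)\mid X].$$
*Hence $EF(p_Q(X))\le\sup_{q\text{ scalar}}EF(p_q(Z))$ for every convex $F$.*

**Step 3.** For scalar forms the tail constant can be computed.

**Lemma 3.** $\displaystyle\limsup_{a\to0}\ \sup_{q\text{ scalar}}\frac{s_q(a)+s_{-q}(a)}a\le2^{K-1}$.

**Lemma 4.** $\displaystyle\liminf_{a\to0}\ \sup_{q\text{ scalar}}\frac{s_q(a)}a\ge2^{K-1}$.

Fix $B>2^{K-1}$, and apply Lemma 2 with $F(t)=(b-t)_++(b-1+t)_+$. By Lemma 3, for all sufficiently small $b$ and every form $Q$,
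$$\int_0^b\{s_Q(a)+s_{-Q}(a)\}\,da\le Bb^2/2.\tag{3}$$
Taking $b=2a$ gives $s_Q(a)+s_{-Q}(a)\le2Ba$. We now use isoperimetry to remove the extra factor 2.

Take any $a_n\to0$ and forms $Q_n$, and pass to a subsequence on which $s_{\pm Q_n}(a_n)/a_n\to r_\pm$. Write $a_n=\bar\Phi(z_n)$. Uniformly for $t$ in compact subsets of $(0,\infty)$,
$$\Phi^{-1}(ta_n)=-z_n+(\log t+o(1))/z_n.$$
Thus (1) gives $\liminf_n s_{\pm Q_n}(ta_n)/a_n\ge tr_\pm$ for each $t\ge1$; when $r_\pm=0$ this is trivial. Apply (3) with $b=La_n$ and use Fatou's lemma to obtain
$$(r_++r_-)(L^2-1)\le BL^2.$$
Letting $L\to\infty$ and $B\downarrow2^{K-1}$ shows that Lemma 3 holds for all forms. Together with Lemma 4, this proves (b).

The upper bounds in Corollary 1 follow because $\varepsilon=o(\alpha)$ there. For the lower bounds, apply Lemmas 1 and 4 to (2) with scalar $Q$. These losses have $|f_J|\le1$ and $\sum_JEf_J^4\le1$, so the approximation is uniform over them.

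**Step 4.** Let $K=2$.

**Lemma 5.** *Every form satisfies $Ep_Q(X)\ge0.363$.*

**Lemma 6.** *For each $a\in(0,1/2)$, some scalar form satisfies $s_q(a)+s_{-q}(a)>2a$.*

Lemma 6 is the first assertion of (c). For the second, let $a=\alpha/2=\bar\Phi(z)$. If both $s_{\pm Q}(a)\le a$, there is nothing to prove. Otherwise, after changing the sign of $Q$ if needed, $s_Q(a)=\bar\Phi(z-\delta)$ with $\delta>0$. Lemma 5 excludes $\delta=\infty$.

Put $h=-\Phi^{-1}(p_Q(X))$. By (1), $P(h\ge v)\ge\bar\Phi(v-\delta)$ for all $v\le z$. Consequently $s_{-Q}(a)=P(h\le-z)\le\bar\Phi(z+\delta)$, and $h$ stochastically dominates $\min(z,\xi+\delta)$. The latter gives
$$0.363\le E\bar\Phi(\min(z,\xi+\delta))\le\bar\Phi(\delta/\sqrt2)+a\bar\Phi(z-\delta).$$
The middle expression decreases in $\delta$. At $a=0.025$ and $\delta=0.505$, the right side is below $0.3624$. Hence $\delta<0.505$. Since $\bar\Phi(z-\delta)+\bar\Phi(z+\delta)$ increases in $\delta\geq0$,
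$$s_Q(a)+s_{-Q}(a)\le\bar\Phi(z-0.505)+\bar\Phi(z+0.505)<0.0798.$$
Both numerical inequalities persist near $a=0.025$, which proves (c). ∎

### A.1 Proof of Lemma 1

We may assume $\Delta\le1/12$. Choose $c$ for which the expression defining $\Delta$ is at most $2\Delta$.

**Truncation.** Replace $f_J$ by $f_J1\{|f_J|\le c\}$, center it in each argument, and condition on a sufficiently fine product of finite partitions. The resulting kernels $\tilde f_J$ are centered in each argument and satisfy
$$|\tilde f_J|\le2^Kc,\qquad\sum_J\|f_J-\tilde f_J\|_2^2\le9\Delta^2.$$
In the finite, bounded case, take $\tilde f_J=f_J$.

Let $\psi_k$ be the vector formed by an orthonormal basis of centered functions on the $k$-th partition. Then $\sum_J\tilde f_J=Q(\psi_1,\dots,\psi_K)$ for a form $Q$ with $1/2\le EQ(X)^2\le1$. An empty block is padded with an unused coordinate. Applied to $-\ell$, the construction gives $-Q$.

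**Poissonization.** If $A_{ki}$ counts the appearances of $V_{ki}$ in the resample, then
$$T^*=\sum_Jn_J^{-1/2}\sum_{(i_k)_{k\in J}}\Big(\prod_{k\in J}A_{ki_k}\Big)f_J\big((V_{ki_k})_{k\in J}\big).$$
The statistic $T$ is the same expression with unit weights.

For each factor, stop the same sequence of draws after an independent Poisson$(n_k)$ number of steps. This gives independent Poisson(1) counts $A^\circ_{ki}$ with $E(A_{ki}-A_{ki}^\circ)^2\le2n_k^{-1/2}$. Let $W=T^*-\gamma T$, and define $W^\circ$ in the same way from $\tilde f_J$ and $A^\circ$. Distinct terms of these sums are orthogonal, so
$$E(W-W^\circ)^2\le C(\Delta^2+N^{-1/2})\le C\Delta.\tag{4}$$
Moreover, $W^\circ=Q(U^\circ)-\gamma Q(U)$, where
$$(U_k,U_k^\circ)=n_k^{-1/2}\sum_i\big(\psi_k(V_{ki}),\,A^\circ_{ki}\psi_k(V_{ki})\big).$$

**Replacement.** Replace these summands one at a time by $(G,G+G')$, with fresh standard Gaussian vectors $G,G'$. The final statistic is $W_G=Q(X+X')-\gamma Q(X)$. Let $E'$ integrate over all weights and all primed variables. Take $\delta,\eta\le1$ and smooth $g,F$ with $|g^{(j)}|\le C\delta^{-j}$ and $|F^{(j)}|\le C\eta^{-j}$ for $j\le3$.

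At one replacement in factor $k$, the statistic is $R+D$, where
$$D=(A^\circ L-\gamma L_0)\cdot\psi_k(V)\quad\text{before},\qquad D=(L-\gamma L_0)\cdot G+L\cdot G'\quad\text{after}.$$
Here $R,L,L_0$ depend only on the other summands. Let $\chi(t)=F(E'g(R+tD))$. With the derivatives of $F$ evaluated at $E'g(R)$,
$$\chi'(0)=F'\,E'[g'(R)D],\qquad\chi''(0)=F''\,(E'[g'(R)D])^2+F'\,E'[g''(R)D^2].$$
The quantity $E'[g'(R)D]$ is the inner product of $E'[g'(R)(L-\gamma L_0)]$ with $\psi_k(V)$ or with $G$. Both of these vectors are centered with identity covariance. Also, $D^2$ averaged over the replaced variables equals $|L-\gamma L_0|^2+|L|^2$ in both cases. So $E\chi(0)$, $E\chi'(0)$ and $E\chi''(0)$ are unchanged by the replacement. By Hölder's inequality, $|\chi'''|\le C(\delta\eta)^{-3}E'|D|^3$.

We claim that $\|D\|_3\le Cc/\sqrt{n_k}$. Each term of $D$, before normalization, is some $Q_J$ evaluated at independent centered vectors of the types $\psi$, $A^\circ\psi$, $G$ or $G+G'$. Given the non-Gaussian arguments, its $L^2$ norm is at most $Cc$ times the product of the weights, because $|\tilde f_J|\le2^Kc$. Hypercontractivity then bounds its unconditional $L^3$ norm by $Cc$. For conditionally independent centered $Y_i$, the Marcinkiewicz–Zygmund inequality gives $\|n^{-1/2}\sum_{i\le n}Y_i\|_3\le C\max_i\|Y_i\|_3$. Applying this to each factor in $J\setminus\{k\}$ proves the claim.

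Summing the Taylor remainders yields
$$|EF(E'g(W^\circ))-EF(E'g(W_G))|\le C\Delta/(\delta\eta)^3.\tag{5}$$

**Unsmoothing.** Choose $1\{t\le-\delta\}\le g(t)\le1\{t<0\}$ and $1\{t\le a+\eta\}\le F(t)\le1\{t\le a+2\eta\}$. Combine (4), (5) and the bound $P(|W_G|\le\delta)\le C\delta^{1/K}$, which holds because $EW_G^2\ge EQ(X)^2\ge1/2$. Markov's inequality then gives
$$P(p^\gamma\le a)\le P(\pi^\gamma\le a+3\eta)+C\Big(\frac{\Delta^{1/2}}{\delta\eta}+\frac\Delta{(\delta\eta)^3}+\frac{\delta^{1/K}}\eta\Big).$$
Set $\eta=\Delta^{1/(6K+4)}$ and $\delta=\eta^{2K}$ to obtain the upper bound. The lower bound follows in the same way from $1\{t\le0\}\le g(t)\le1\{t\le\delta\}$. Both choices of $g$ also apply to the strict version of $p^\gamma$. ∎

### A.2 Proof of Lemma 2

We construct vectors $y_k$ and unit vectors $e_k$ recursively. Suppose $Q(y_1,\dots,y_{k-1},0,\dots,0)=0$, which is true for $k=1$. Then
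$$v\mapsto Q(y_1,\dots,y_{k-1},v,0,\dots,0)$$
is linear. Let $e_k$ be its normalized gradient, or a fixed unit vector if the gradient vanishes. With $\Pi_k$ the projection onto $e_k^\perp$, set
$$Y_k=(\Pi_kX_k,\Pi_kX_k'),\quad y_k=\Pi_k(X_k+X_k'),\quad Z_k=e_k\cdot X_k,\quad Z_k'=e_k\cdot X_k'.$$
Since $y_k\perp e_k$, we have $Q(y_1,\dots,y_k,0,\dots,0)=0$, so the recursion continues.

Given all variables from earlier stages, $(Z_k,Z_k')$ is standard normal and independent of $Y_k$. The conditional law of $Y_k$ depends only on $Y_1,\dots,Y_{k-1}$. Therefore $Y=(Y_k)_k$, $Z$ and $Z'$ are independent, and $Z,Z'\sim\mathcal N(0,I_K)$.

Define $q(t)=Q(y_1+t_1e_1,\dots,y_K+t_Ke_K)$. This function is determined by $Y$, is affine in each $t_k$, and vanishes at $0$. It satisfies $q(Z+Z')=Q(X+X')$, so it is nonzero almost surely. It follows that
$$P(Q(X+X')\le0\mid Y,Z)=p_q(Z).$$
Since $X$ is a function of $(Y,Z)$, conditioning on $X$ proves the identity. Jensen's inequality gives the last assertion. ∎

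### A.3 Proof of Lemma 3

We begin with an identity. For a symmetric matrix $B$ with $I+B\succ0$, and $Y\sim\mathcal N(w,I)$, let
$$G_B(w)=Ee^{-Y^\top BY/2}=\det(I+B)^{-1/2}\exp\big\{\tfrac12w^\top(I+B)^{-1}w-\tfrac12|w|^2\big\}.$$
For standard Gaussian $w$, integration gives
$$E[1/G_B(w)]=\det(I+B).\tag{6}$$

Take any sequence of scalar forms $q$ and levels $a=\bar\Phi(z)$ with $z\to\infty$. We suppress the index and pass to subsequences freely.

**Localization.** Let $R=\{q\le0\}$ and $r(x)=\operatorname{dist}(x,R)$. Since $0\in R$, we have $r(x)\le|x|$. For $y\in R$, the average of $q$ over the points $y+(\pm h_1,\dots,\pm h_K)$ is $q(y)\le0$. So $R$ occupies at least a fraction $2^{-K}$ of any ball centered at $y$. Taking $y$ nearest to $x$ and radius $1/z$ gives
$$p_q(x)\ge C^{-1}z^{-K}\exp\{-(r(x)+1/z)^2/2\}.$$
Put $\lambda=\log z$ and $\eta=A\lambda/z$, with $A$ a large constant. Then $p_q(x)\le a$ implies $r(x)\ge z-\eta$, and $P(|X|>z+\eta)=o(a)$. Hence
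$$s_q(a)=P(X\in\mathcal E)+o(a),\qquad\mathcal E=\{x:\ p_q(x)\le a,\ |x|\le z+\eta\}.$$
If $\mathcal E$ is empty, then $s_q(a)=o(a)$. Suppose it is nonempty along the whole sequence.

**The limiting form.** Rescale $q$ by a positive constant so that $\hat q(v)=z^{-2}q(zv)$ has a coefficient vector of unit length. Along a subsequence, $\hat q$ converges to a scalar form $q_\infty$, and $x/z\to\nu_\infty$ for some points $x\in\mathcal E$. Then $|\nu_\infty|=1$, and $q_\infty\ge0$ on the unit ball centered at $\nu_\infty$.

Scalar forms are harmonic, so Hopf's lemma shows that $\nabla q_\infty(0)$ is a positive multiple of $\nu_\infty$. We can therefore renormalize so that $\nu=\nabla\hat q(0)$ is a unit vector, with $\nu\to\nu_\infty$ and all coefficients still convergent. Let $H$ and $H_\infty$ be the Hessians of $\hat q$ and $q_\infty$ at $0$. Let $H^\perp$ and $H_\infty^\perp$ be their compressions to $\nu^\perp$ and $\nu_\infty^\perp$.

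Expanding $q_\infty\ge0$ along the boundary of the ball near $0$ gives $I+H_\infty^\perp\succeq0$. Next, for $i<j$, consider the point whose coordinates $i,j$ are $2\nu_{\infty,i},2\nu_{\infty,j}$ and whose other coordinates vanish. It lies on the boundary of the ball, and no term of degree three or more contributes there. Hence
$$2\nu_{\infty,i}^2+2\nu_{\infty,j}^2+4(H_\infty)_{ij}\nu_{\infty,i}\nu_{\infty,j}\ge0.$$
Summing over $i<j$ gives $\nu_\infty^\top H_\infty\nu_\infty\ge-(K-1)$. As $\operatorname{tr}H_\infty=0$, this means $\operatorname{tr}H_\infty^\perp\le K-1$. By the arithmetic–geometric mean inequality,
$$t:=\frac{\operatorname{tr}H_\infty^\perp}{K-1}\in[-1,1],\qquad\det(I+H_\infty^\perp)\le(1+t)^{K-1}.\tag{7}$$

**The location of $\mathcal E$.** Write $x=u\nu+w$ with $w\perp\nu$. Since $\hat q(v)\le\nu\cdot v+C|v|^2$ for $|v|\le1$, the set $R$ contains the ball of radius $bz$ centered at $-bz\nu$, for some fixed $b>0$. Thus, for $x\in\mathcal E$,
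$$(z-\eta+bz)^2\le|x+bz\nu|^2\le(z+\eta)^2+2bzu+b^2z^2.$$
It follows that $|u-z|\le C\lambda/z$ and $|w|^2\le C\lambda$ on $\mathcal E$.

**The local estimate.** Fix $\delta>0$ and let $B=H^\perp+\delta I$, so that eventually $I+B\succeq(\delta/2)I$. Uniformly over $y\perp\nu$ with $|y|\le\lambda$, and $|s|\le\lambda^3/z$,
$$q(s\nu+y)=zs+y^\top H^\perp y/2+o(1).$$
For such $y$ and large $z$, the point $s\nu+y$ therefore lies in $R$ whenever
$$-\lambda^3\le zs\le-y^\top By/2-\delta.$$
On $\mathcal E$ we have $\bar\Phi(u+v/z)=(1+o(1))e^{-v}\bar\Phi(u)$ uniformly for $|v|\le\lambda^3$. Since $|y^\top By|\le C\lambda^2$, integrating first over $s$ gives
$$p_q(x)\ge(e^{-\delta}-o(1))\,\bar\Phi(u)\,E\big[e^{-Y^\top BY/2}1\{|Y|\le\lambda\}\big],\qquad Y\sim\mathcal N(w,I).$$
The last expectation equals $G_B(w)$ times the mass of $\{|y|\le\lambda\}$ under $\mathcal N((I+B)^{-1}w,(I+B)^{-1})$. This mass is $1-o(1)$ uniformly, because $|w|\le C\sqrt\lambda$. Thus
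$$x\in\mathcal E\quad\Longrightarrow\quad\bar\Phi(u)\le(e^\delta+o(1))\,a/G_B(w).$$
For $x=X$, the variable $\bar\Phi(u)$ is uniform and independent of $w$. Apply (6), let $\delta\downarrow0$, and use (7) to get
$$\limsup s_q(a)/a\le(1+t)^{K-1}.$$

Replacing $q$ by $-q$ changes $t$ to $-t$. Along a subsequence, each sign either contributes $o(a)$ or obeys the corresponding bound. The lemma follows because $(1+t)^{K-1}+(1-t)^{K-1}\le2^{K-1}$ for $|t|\le1$ and $K\ge2$. ∎

### A.4 Proof of Lemma 4

Let $\nu=(1,\dots,1)/\sqrt K$, $D>0$, $\mu=D/\sqrt K$, and
$$q(x)=\mu^K-\prod_{k=1}^K(\mu-x_k).\tag{8}$$
The set $\{q\le0\}$ has one sheet for each vector $\omega$ of signs of $(\mu-x_k)_k$ with product $1$. By the arithmetic–geometric mean inequality, that sheet lies in the half-space $\{\omega\cdot(D\nu-x)/\sqrt K\ge D\}$.

The sheet with all signs positive is $\{s\nu+y:\ y\perp\nu,\ s\le-f(y)\}$ for a function $f\ge0$. Expanding $\sum_k\log(1-x_k/\mu)=0$ shows that $Df(y)\to|y|^2/2$ for each $y$ as $D\to\infty$.

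Fix $t\in(0,1)$, and let $a=\bar\Phi(z)$ and $D=z/t$. Consider $x=u\nu+w$ with $u=z+v/z$, where $v$ and $w\perp\nu$ are fixed. For large $z$, every other half-space is at distance at least $u+2(D-u)/K-|w|$ from $x$, so it contributes $o(a)$ to $p_q(x)$. With $Y\sim\mathcal N(w,I)$, dominated convergence gives
$$p_q(x)/a=E\bar\Phi(u+f(Y))/a+o(1)\to e^{-v}G_{tI}(w).$$
For $x=X$, the density of $v$ is $(1+o(1))ae^{-v}$ pointwise. Fatou's lemma and (6) yield
$$\liminf\frac{s_q(a)}a\ge E\int_{\log G_{tI}(w)}^\infty e^{-v}\,dv=(1+t)^{K-1}.$$
Let $t\uparrow1$. ∎

### A.5 Proof of Lemma 5

We first show that
$$\Phi(x')-\Phi(x)\le\frac{x'-x}{2(x'+x)},\qquad0<x\le x'.\tag{9}$$
Let $m(L)=\max_{x>0}\{\Phi(e^Lx)-\Phi(x)\}$. The maximizer satisfies $x^2=2L/(e^{2L}-1)$, which gives
$$m'(L)=(2\pi)^{-1/2}(L/\sinh L)^{1/2}e^{-(L\coth L)/2}.$$
The logarithmic derivative of $m'(L)\cosh^2(L/2)$ is $(\sinh L-L)^2/(2L\sinh^2L)\ge0$. So the derivative of $m(L)-\frac12\tanh(L/2)$ changes sign at most once, from negative to positive. This difference vanishes at $0$ and at $\infty$, so it is nonpositive. That is (9).

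By Lemma 2 and rescaling, it suffices to show that $|P(q(Z)>0)-1/2|\le0.137$ for $q(s,t)=kt+(b_0+b_1t)s$. If $kb_0b_1=0$, the probability is $1/2$. Otherwise $P(q>0\mid t)=\Phi(kt/|b_0+b_1t|)$. Pair $t$ with $-t$ and apply (9). With $c=|b_0/b_1|$, this gives
$$\Big|P(q(Z)>0)-\frac12\Big|\le\frac{J_1(c)+J_2(c)}2,\qquad J_1(c)=\frac1c\int_0^ct\varphi(t)\,dt,\quad J_2(c)=c\int_c^\infty\frac{\varphi(t)}t\,dt.$$
The sum $J_1+J_2$ vanishes at $0$ and $\infty$ and has derivative $(J_2-J_1)/c$, so $J_1=J_2$ at its maximum. The function $J_1$ increases on $(0,0.8]$ because $t\varphi(t)$ does. The function $J_2$ decreases on $[0.8,\infty)$ because $J_2'\le\bar\Phi(c)/c-\varphi(c)<0$ there. The bound is therefore at most the larger of $J_1(0.8)=0.1365\ldots$ and $J_2(0.8)=0.1369\ldots$. ∎

### A.6 Proof of Lemma 6

Fix $a=\bar\Phi(z)$ with $z>0$. Use (8) with $K=2$ and $D=1/\kappa$, and let $\kappa\downarrow0$. In the coordinates $(s,y)$ of A.4,
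$$2q=D^2-(D-s)^2+y^2,\qquad f(y)=\frac{\sqrt{1+\kappa^2y^2}-1}\kappa=\frac{\kappa y^2}2-\frac{\kappa^3y^4}8+O(\kappa^5y^6).$$
Write $X=(u,w)$. On $\{|u|\le D\}$, the second sheet changes $p_q$ by at most $\bar\Phi(D)$. This quantity, $P(|u|>D)$ and $P(|w|>\log D)$ are all smaller than any power of $\kappa$. They do not affect the expansion below, which is locally uniform in $z$.

Let $u_\kappa(w)$ be the upper $a$-quantile of $\xi-f(Y)$, where $Y\sim\mathcal N(w,1)$. Since $f$ is odd in $\kappa$,
$$s_q(a)+s_{-q}(a)=E\bar\Phi(u_\kappa(w))+E\bar\Phi(u_{-\kappa}(w))+o(\kappa^4).$$
Given $w$, the cumulants of $Y^2/2$ are $k_j=(j-1)!\,(1+jw^2)/2$. Put $m=E[Y^4/8\mid w]$ and $b=\operatorname{Cov}(Y^2/2,Y^4/8\mid w)$. Taylor expansion of $E[\bar\Phi(u_\kappa+f(Y))\mid w]=a$ gives the Cornish–Fisher formula $u_\kappa=z+\sum_{j=1}^4\kappa^jd_j+o(\kappa^4)$, with
$$d_1=-k_1,\quad d_2=\frac{zk_2}2,\quad d_3=m-\frac{(z^2-1)k_3}6,\quad d_4=\frac{(z^3-3z)k_4}{24}-\frac{zk_2^2}8-zb.$$
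The remainder is uniform for $|w|\le\log D$. Indeed, the derivatives of $\bar\Phi$ are bounded, and the moments of $Y$ are bounded by powers of $\log D$.

Odd powers of $\kappa$ cancel between the two tails. In $E\bar\Phi(u_\kappa)/\varphi(z)$, the coefficient of $\kappa^2$ is $zE(k_1^2-k_2)/2=0$. The coefficient of $\kappa^4$ is
$$E\Big[-d_4+\frac z2(d_2^2+2d_1d_3)-\frac{z^2-1}2d_1^2d_2+\frac{z^3-3z}{24}d_1^4\Big]=\frac{17z}6,$$
where we used
$$Ek_2^2=\tfrac{17}4,\quad Ek_4=15,\quad Ek_1k_3=7,\quad Ek_1^2k_2=\tfrac{25}4,\quad Ek_1^4=\tfrac{47}4,\quad Ek_1m=3,\quad Eb=\tfrac92.$$
Thus $s_q(a)+s_{-q}(a)=2a+\frac{17}3z\varphi(z)\kappa^4+o(\kappa^4)$, which exceeds $2a$ for small $\kappa$. ∎

### A.7 Proof of Theorem 1(d)

We may assume $\Delta+\rho$ is small. Define $T_1,T_1^*$ as $T,T^*$ in A.1, with the multinomial weights, but using only the kernels $\tilde f_J$ with $|J|=1$. Orthogonality gives
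$$E(T-T_1)^2+E(T^*-T_1^*)^2\le C(\Delta^2+\rho).$$
The variable $T_1$ is a sum of independent centered terms, and so is $T_1^*-T_1$ given the data. In both cases the absolute third moments sum to at most $Cc^3/\sqrt N\le C\Delta$. Their variances $v$ and $\hat v$ satisfy $|v-1|\le C(\Delta+\rho)$ and $E|\hat v-v|\le Cc^2/\sqrt N\le C\Delta$.

By the Berry–Esseen theorem, both Kolmogorov distances to $\Phi$ are at most $C(\Delta+\rho)$, the second in expectation. By Chebyshev's inequality, restoring the omitted terms adds at most $C\{\delta+(\Delta^2+\rho)/\delta^2\}$ for any $\delta>0$. Take $\delta=(\Delta^2+\rho)^{1/3}$. ∎

## Appendix B: Proof of Proposition 1

Let $\zeta=\sqrt{2\log(4/\alpha)}$, so that $P(|X'|>\zeta)=\alpha/4$ in $\mathbb R^2$. Use the form in A.6 with $D=\sqrt3\zeta+1$. Consider the box of points $x=(u,w)$ with $|w|\le1$ and $u-\zeta/\sqrt3\in[1,2]$. Its Gaussian probability is $\exp\{-\zeta^2/6+O(\zeta)\}=\alpha^{1/3+o(1)}$.

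On this box, $U=D-u$ satisfies $0\le U\le2\zeta/\sqrt3$. For $|h|\le\zeta$,
$$q(x+h)-q(x)=Uh_1-\frac{h_1^2}2+wh_2+\frac{h_2^2}2\le\frac{U^2}4+\zeta+\frac{\zeta^2}2<\frac{D^2-U^2}2\le q(x).$$
Hence $P(q(x+X')-2q(x)\ge0)\le\alpha/4$ throughout the box.

The basic interval misses $\theta$ whenever $P^*(T^*-2T\ge0)\le\alpha/2$. Take the losses (2), apply Lemma 1 to $(-\ell,-q)$ with $\gamma=2$, and let $N\to\infty$. ∎
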